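# Optimal Fusion of 1-Bit CUSUM Votes in Heterogeneous Sensor Networks: Exact Second Order Delay and the Price of Anonymity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous distributed quickest change detection (HetDQCD) is considered, where each sensor reports whether its CUSUM statistic exceeds a fixed threshold. Earlier work bounded the delay of particular fusion rules for this model. Here the minimum delay over *all* fusion rules, with unrestricted memory, is determined. For given thresholds and average run length $\gamma$, it is identified within $O(\log\log\gamma)$ and attained by a new rule that weights the duration of each local alarm by a Chernoff information. When the thresholds are also optimized, the minimum is $n+\kappa\sqrt n+o(\sqrt n)$, where $n$ is the first order centralized delay and $\kappa$ is the value of an explicit convex program. This constant is strictly smaller than that of any voting, weighted voting or syndrome-based rule. Anonymity then costs nothing at first order, and it raises $\kappa$ exactly when the sensors differ in Chernoff information. The converse for anonymous feedback uses a density condition that Gaussian models satisfy.

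## I. Introduction

Quickest change detection seeks to announce a change of distribution with small delay while keeping false alarms rare. Page's CUSUM test [1] is asymptotically optimal under Lorden's criterion [2], and Moustakides [3] showed that it is exactly optimal.

In a sensor network with narrow links, a standard design lets each sensor run CUSUM and send one bit saying whether the statistic is above a threshold. Mei [4] proved that waiting for a consensus of these bits is first order optimal, with an excess delay of $O(\sqrt{\log\gamma})$. For identical sensors, Banerjee and Fellouris [5] analyzed the $M$-th alarm and $M$ voting rules to second order; see also [6]. Fellouris and Moustakides [7] studied a different encoder, based on level-triggered sampling. Its excess delay is bounded in continuous time, while its discrete-time bound depends on the size of the message alphabet.

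When the sensors differ, it matters whether the fusion center knows who sent each message. This issue was studied for unquantized data by Chen and Wang [8] in hypothesis testing and by Sun *et al.* [9] in change detection. The closest work to ours is that of Li and Huang on 1-bit feedback. Their main theorem [10, Theorem 1] gives upper and lower first order bounds for the $M$-th alarm and $M$ voting rules. The bounds meet when the thresholds are proportional to the Kullback–Leibler divergences (KLDs). In [11], they bounded the second order delay of all monotone functions of the current bits, called syndrome-based rules, at those thresholds. Non-simultaneous rules and the loss due to anonymity were left as future work there.

This leaves two questions. *1) What is the smallest delay that any fusion rule can extract from these bits? 2) How much does anonymity increase it?* We answer both.

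- Theorem 1 gives the minimum delay over all fusion rules within $O(\log\log\gamma)$, uniformly over a wide range of thresholds, together with a rule attaining it.
- Theorem 2 replaces the bounds of [10, Theorem 1] by exact coefficients for all threshold ratios.
- Theorem 4 optimizes rule and thresholds jointly to second order. By Corollary 5, the optimal *anonymous* scheme strictly beats every rule in [4], [5], [10], [11], even if those rules use identities and their best thresholds. The corollary also says exactly when anonymity has a second order price.

All optimality claims concern the local decision rule of [4], [5], [10], [11]. Other encoders, such as that of [7], are outside their scope.

Section II describes the model and Section III the new rule. The results appear in Section IV and are evaluated on examples in Section V. Section VI concludes, and the proofs are in the Appendix.

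## II. Background

### A. Problem formulation

There are $N\ge2$ sensors. Sensor $i$ observes $X_t^i$, with density $f_i$ for $t\le\nu$ and $g_i$ for $t>\nu$, independently over $i$ and $t$. The laws $f_i$ and $g_i$ are distinct and mutually absolutely continuous. Several sensors may share the same pair. Write $P_\nu$ for the law with change point $\nu\in\{0,1,\dots,\infty\}$, and $\mathcal F_t$ for the $\sigma$-algebra of all observations up to time $t$. A stopping time $\rho$ is assessed by
$$
\mathrm{ARL}(\rho)=E_\infty[\rho],\qquad
\mathrm{EDD}(\rho)=\sup_{\nu\ge0}\operatorname{ess\,sup}E_\nu[(\rho-\nu)^+\mid\mathcal F_\nu].
$$

Let $Z_t^i=\log(g_i/f_i)(X_t^i)$ and $S_t^i=\sum_{s\le t}Z_s^i$. As in the second order analysis of [10], we assume $E_0[(Z_1^i)^2]<\infty$. Put
$$
I_i=E_0[Z_1^i],\qquad \sigma_i^2=\mathrm{Var}_0(Z_1^i)>0,\qquad
C_i=-\log\min_{0\le\theta\le1}E_\infty[e^{\theta Z_1^i}].
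$$
Here $I_i$ is the KLD and $C_i$ is the Chernoff information. The minimizer $\theta_i$ lies in $(0,1)$, and Jensen's inequality gives $0<C_i\le(1-\theta_i)I_i<I_i$. Throughout,
$$
I=\sum_iI_i,\quad C=\sum_iC_i,\quad C_*=\min_iC_i,\quad
\ell=\log\gamma,\quad n=\ell/I,\quad m=\lceil\ell^2\rceil .
$$

### B. Local CUSUM and feedback

Given thresholds $\mathbf h\in[0,\infty)^N$, sensor $i$ computes
$$
W_t^i=\max\{0,W_{t-1}^i\}+Z_t^i,\qquad W_0^i=0,
$$
and sends $U_t^i=\mathbf 1\{W_t^i>h_i\}$. We say that it *votes* at time $t$ if $U_t^i=1$. Its first voting time is $\tau_i$, and $\mu_i=h_i/I_i$.

To treat both settings at once, we borrow the partial information model of [8]. The sensors are divided into cells by a partition $\mathcal P$, and at each time the fusion center sees the number of votes in each cell. A single cell gives the anonymous setting ("an"). Singleton cells give the non-anonymous setting ("na"). A *$\mathcal P$-rule* is any stopping time of the observed counts. The quantities of interest are
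$$
D_{\mathcal P}(\mathbf h,\gamma)=\inf\{\mathrm{EDD}(\rho):\rho\text{ a }\mathcal P\text{-rule},\ \mathrm{ARL}(\rho)\ge\gamma\},
\qquad
D_{\mathcal P}(\gamma)=\inf_{\mathbf h}D_{\mathcal P}(\mathbf h,\gamma).
$$

The following condition is used only for lower bounds.

**Condition (A).** Either all cells are singletons, or there are $\beta,\delta>0$ such that the $P_\infty$-law of every $Z_1^i$ dominates $\beta$ times Lebesgue measure on $[-\delta,\delta]$.

The second alternative holds whenever all $f_i,g_i$ are univariate Gaussian. The log-likelihood ratio is then a linear or quadratic polynomial with a simple zero.

### C. Existing fusion rules

- The *$M$-th alarm* $\rho^{(M)}$ is the $M$-th smallest of the $\tau_i$.
- The *$M$ voting rule* $\rho_M$ stops when at least $M$ sensors vote simultaneously. The consensus rule is $\rho_N$.
- A *syndrome-based rule* $\rho_\Omega$ stops when the set of current voters belongs to $\Omega$, a nonempty upward closed family of nonempty sets [11]. Voting, voting within a group and weighted voting are special cases.

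## III. Proposed Duration-Weighted Fusion Rule

Before the change, a vote of sensor $i$ has probability about $e^{-h_i}$. Keeping the vote on for $r$ further steps costs another factor of about $e^{-C_ir}$. This suggests scoring $r$ recent votes of sensor $i$ by
$$
\varphi_i(r)=(h_i+C_ir)\,\mathbf 1\{r>0\},\qquad r\in\mathbb R .
$$
If identities are hidden, the fusion center should use the attribution of votes to sensors with the lowest score.

Let $V_t$ be the vector $U_t$ rearranged in nonincreasing order within each cell. The fusion center knows $V_t$. Let $\Pi$ be the group of permutations that map every cell to itself, and define
$$
R_t^i=\sum_{s=\max(1,t-m+1)}^{t}V_s^i,\qquad
\Lambda_t=\min_{\pi\in\Pi}\sum_i\varphi_i\big(R_t^{\pi(i)}\big).
$$
The *duration-weighted rule* is
$$
\rho^*=\inf\{t:\Lambda_t\ge b\},\qquad b=\ell+(6N+1)\log\ell .
$$
With known identities, $\Lambda_t$ is a sum of $N$ scores. In general it is the value of a linear assignment problem, computable in $O(N^3)$ operations.

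## IV. Analysis of Fusion Rules

### A. Optimal Delay for Given Thresholds

For $x\in\mathbb R^N$, let
$$
F(t;x)=\min_{\pi\in\Pi}\sum_i\varphi_i(t-x_{\pi(i)}),\qquad
\Psi_{\mathcal P}(x)=\inf\{t\in\mathbb R:F(t;x)\ge\ell\}.
$$
Thus $\Psi_{\mathcal P}(x)$ is the time at which the score reaches $\log\gamma$ if each sensor $i$ votes without interruption from time $x_i$ on. Let $\mathcal H_\gamma=[5\log\ell,\ \ell^{3/2}]^N$. For large $\gamma$, this set contains any thresholds proportional to $\log\gamma$, which is the regime of [10].

**Theorem 1.** Assume (A). For large $\gamma$ and all $\mathbf h\in\mathcal H_\gamma$, we have $\mathrm{ARL}(\rho^*)\ge\gamma$. Uniformly over $\mathbf h\in\mathcal H_\gamma$,
$$
D_{\mathcal P}(\mathbf h,\gamma)=E_0[\Psi_{\mathcal P}(\tau_1,\dots,\tau_N)]+O(\log\log\gamma),
\tag{1}
$$
and $\mathrm{EDD}(\rho^*)$ has the same expansion. In particular,
$$
D_{\mathcal P}(\mathbf h,\gamma)=\Psi_{\mathcal P}(\mu_1,\dots,\mu_N)+O\big(\max_i\sqrt{h_i}+\log\log\gamma\big).
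\tag{2}
$$
The false alarm guarantee and the upper bounds do not need (A).

*Proof:* See Appendix A.

### B. First Order Analysis

Equation (2) gives the first order delay of the best rule. The next result gives that of the two rules in [10, Theorem 1].

**Theorem 2.** Fix $c_1,\dots,c_N>0$, and let $h_i=c_iz$ with $z\to\infty$. Let $c_{(j)}$ and $w_{(j)}$ be the $j$-th smallest of the $c_i$ and of the $c_i/I_i$, respectively. With $\gamma$ denoting the ARL of the rule concerned,
$$
\mathrm{EDD}(\rho^{(M)})=\frac{w_{(M)}}{c_{(M)}}\log\gamma+O(\sqrt{\log\gamma}),
$$
$$
\mathrm{EDD}(\rho_M)=\frac{w_{(M)}}{c_{(1)}+\dots+c_{(M)}}\log\gamma+O(\sqrt{\log\gamma}).
$$

*Proof:* See Appendix F.

**Corollary 3.** Let $I_1\le\dots\le I_N$. The smallest possible coefficients in Theorem 2 are $1/I_N$ and $1/(I_{N-M+1}+\dots+I_N)$. Both are attained by taking $c_i=I_i$ for $i>N-M$ and $c_i=I_N$ otherwise.

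*Proof:* Scale so that $w_{(M)}=1$. Then at least $M$ sensors have $c_i\le I_i$. Hence $c_{(M)}\le I_N$ and $\sum_{j\le M}c_{(j)}\le\sum_{i>N-M}I_i$. The stated choice has $w_{(M)}=1$ and gives equality in both. ∎

KLD-proportional thresholds give $1/I_M$ and $1/(I_1+\dots+I_M)$, so in general they are not first order optimal for $M<N$.

Theorem 2 also corrects the voting lower bound stated in [10, Theorem 1], which can fail for other ratios. For $M=1$ and two types with $(I_i,c_i)=(1,9)$ and $(10,10)$, that bound is asymptotic to $\log\gamma$. The true delay is asymptotic to $\frac19\log\gamma$.

### C. Second Order Analysis

Let $G_i\sim N(0,\sigma_i^2/I_i^2)$ be independent. For $a\in\mathbb R^N$, put $Y_i=G_i+a_i$ and
$$
J_{\mathcal P}(a)=E\max\Big\{\max_iY_i,\ \ \frac1C\Big(\max_{\pi\in\Pi}\sum_iC_iY_{\pi(i)}-\sum_iI_ia_i\Big)\Big\}.
\tag{3}
$$
This function is convex. Define
$$
\kappa_{\mathcal P}=\min_{a\in\mathbb R^N}J_{\mathcal P}(a),\qquad
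\kappa_{\rm syn}=\min_{a:\ \sum_iI_ia_i=0}E\max_iY_i,\qquad
\xi_N=E\max_iG_i .
$$
The constant $\xi_N$ is the second order coefficient of the consensus rule with KLD-proportional thresholds [10], [11].

**Theorem 4.** Assume (A). Both minima above are attained, and as $\gamma\to\infty$,
$$
D_{\mathcal P}(\gamma)=\frac{\log\gamma}{I}+\kappa_{\mathcal P}\sqrt{\frac{\log\gamma}{I}}+o(\sqrt{\log\gamma}).
$$
The rule $\rho^*$ achieves this with $h_i=I_i(n+a_i\sqrt n)$, where $a$ minimizes $J_{\mathcal P}$. If only syndrome-based and $M$-th alarm rules are allowed, the infimum of the delay over rules and thresholds is $n+\kappa_{\rm syn}\sqrt n+o(\sqrt n)$.

*Proof:* See Appendix G.

### D. Discussions

The constants are ordered as follows.

**Corollary 5.** For every partition $\mathcal P$,
$$
0<\kappa_{\rm na}\le\kappa_{\mathcal P}\le\kappa_{\rm an}<\kappa_{\rm syn}\le\xi_N .
$$
Moreover, $\kappa_{\mathcal P}=\kappa_{\rm na}$ if and only if $C_i$ is constant on each cell of $\mathcal P$.

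*Proof:* See Appendix H.

The strict inequality $\kappa_{\rm an}<\kappa_{\rm syn}$ means that, for large $\gamma$, an anonymous fusion center with memory beats every syndrome-based rule that knows the identities. It also improves on the consensus rule in homogeneous networks.

Under the density condition, the price of anonymity is
$$
D_{\rm an}(\gamma)-D_{\rm na}(\gamma)=(\kappa_{\rm an}-\kappa_{\rm na})\sqrt n+o(\sqrt n).
$$
Whether its coefficient vanishes depends only on the Chernoff informations. It is zero for equal $C_i$ even if the KLDs differ, and positive for unequal $C_i$ even if the KLDs agree.

The optimal non-anonymous thresholds have a simple description. Let $p_i$ be the probability that $Y_i$ attains the maximum in (3), and $p_0$ the probability that the last entry does. Ties have probability zero, so $\partial J_{\rm na}/\partial a_i=p_i-p_0(I_i-C_i)/C$. Since the probabilities sum to one, $a$ is optimal exactly when
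$$
p_0=C/I,\qquad p_i=(I_i-C_i)/I\quad(1\le i\le N).
\tag{4}
$$

## V. Numerical Examples

The values below come from the formulas, not from simulation. We take Gaussian mean shifts, for which $C_i=I_i/4$.

*Fixed thresholds.* Let $(I_1,I_2)=(1,4)$ and $h_1=h_2=\frac34\log\gamma$. Then (2) gives $D_{\rm na}(\mathbf h,\gamma)\sim\frac7{16}\log\gamma$ and $D_{\rm an}(\mathbf h,\gamma)\sim\frac34\log\gamma$. So anonymity can have a first order price when the thresholds are not tuned.

*Two sensors with optimal thresholds.* Let $s^2=\mathrm{Var}(G_1-G_2)$, and let $Q(p)$ be the standard normal density at the $p$-quantile. The entries $Y_1$ and $Y_2$ attain the maximum in (3) on the upper and lower tails of $G_1-G_2$. Under (4), the terms linear in $a$ cancel in expectation. Subtracting the centered variable $(C_1G_1+C_2G_2)/C$ then gives
$$
\kappa_{\rm na}=s\,\frac{C_2Q(p_1)+C_1Q(p_2)}{C}.
$$
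In the same way, $\kappa_{\rm syn}=sQ(I_1/I)$ and $\xi_2=sQ(1/2)$.

| $I_2/I_1$ | $\xi_2/s$ (design of [10]) | $\kappa_{\rm syn}/s$ | $\kappa_{\rm na}/s$ |
|---|---|---|---|
| 1 | 0.399 | 0.399 | 0.379 |
| 4 | 0.399 | 0.280 | 0.264 |
| 9 | 0.399 | 0.175 | 0.163 |

*Many identical sensors.* By symmetry and convexity we may take all $a_i=-\varepsilon$. With $\Delta_N=\max_iG_i-N^{-1}\sum_iG_i$,
$$
\kappa_{\mathcal P}=\min_\varepsilon\{E\max(\Delta_N,\varepsilon I/C)-\varepsilon\}.
$$
As $N\to\infty$, $\Delta_N/\xi_N\to1$ in $L^1$. Hence $\kappa_{\mathcal P}/\xi_N\to1-C/I=3/4$.

## VI. Conclusions

For HetDQCD with 1-bit CUSUM votes, we found the optimal delay over all fusion rules and gave a rule that attains it. Optimizing the thresholds gave the exact second order term and the price of anonymity. Open problems include the coefficient of $\log\log\gamma$ in (1), the anonymous converse for discrete observations, and quantizers with several thresholds.

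## Appendix

The letter $K$ denotes positive constants that depend only on $N$ and the distributions, and may change from line to line. We take $\gamma$ large and omit the superscript $i$ when one sensor is under discussion. We first collect some properties of the local CUSUM and of the score.

**Before the change.** We have $W_t=\max_{0\le s<t}(S_t-S_s)$, which has the law of $\max_{1\le s\le t}S_s$. Under $P_\infty$, $e^{S_t}$ is a martingale and $S_t\to-\infty$. Hence
$$
P_\infty(W_t>x)\le e^{-x},\qquad
P_\infty(W_t^i\le0\ \forall i)\ge q:=\prod_iP_\infty\Big(\sup_sS_s^i\le0\Big)>0 .
\tag{5}
$$
As in [6], if $\rho\ge1$ and $P_\infty(\rho=t)\le p$ for all $t$, then
$$
\mathrm{ARL}(\rho)\ge\sum_{t\ge0}(1-tp)^+\ge\frac1{2p}.
\tag{6}
$$

We also need the bound
$$
P_\infty(S_1\ge0,\dots,S_r\ge0)\ge K^{-1}r^{-3/2}e^{-C_ir},\qquad r\ge1 .
\tag{7}
$$
To prove it, let $\tilde P$ have density $e^{\theta_iS_r+C_ir}$ with respect to $P_\infty$. Since $\theta_i$ is an interior minimizer, the increments under $\tilde P$ have mean zero, positive variance and all moments finite. By the Berry–Esseen theorem, there is a constant $x$ with $\tilde P(0\le S_r\le x)\ge r^{-1/2}$ for all large $r$. If $S_r\ge0$, the cyclic shift of the increments that starts just after a minimum of the partial sums has all partial sums nonnegative (cf. [14]). Therefore $\tilde P(S_1,\dots,S_r\ge0,\ S_r\le x)\ge r^{-3/2}$. Changing back to $P_\infty$ gives (7) for large $r$. Small $r$ are covered by $P_\infty(Z_1>0)>0$.

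**After the change.** Let $\tau'(x)=\inf\{t:S_t>x\}$. We use two results for random walks with positive drift and finite variance.

- The overshoot satisfies $E_0[S_{\tau'(x)}-x]\le E_0[(Z_1^+)^2]/I_i$ for all $x\ge0$ [12].
- As $x\to\infty$, $(\tau'(x)-x/I_i)/\sqrt{x/I_i}$ converges in law to $G_i$, with bounded second moments [13, Ch. 3].

Now $S_t\le W_t\le S_t+\zeta$, where $\zeta=-\inf_{t\ge0}S_t$ satisfies $P_0(\zeta>x)\le e^{-x}$. So $\tau_i\le\tau'(h_i)$, and Wald's identity gives
$$
h_i-1\le E_0S_{\tau_i}=I_iE_0\tau_i\le I_iE_0\tau'(h_i)\le h_i+K .
$$
Thus $E_0|\tau_i-\tau'(h_i)|\le K$, and
$$
E_0[W_{\tau_i}-h_i]\le K,\qquad E_0|\tau_i-\mu_i|\le K(1+\sqrt{\mu_i}).
\tag{8}
$$
Moreover, as $h_i\to\infty$,
$$
(\tau_i-\mu_i)/\sqrt{\mu_i}\to G_i\quad\text{in law, with uniform integrability.}
\tag{9}
$$

Let $\eta$ be the least integer $k\ge0$ such that every sensor $i$ votes at all times $t\ge\tau_i+k$. For $x\ge0$, Chernoff's bound gives $P_0(S_k\le x)\le e^{x-C_ik}$. Since $W_{\tau_i+k}>h_i+S_{\tau_i+k}-S_{\tau_i}$, we obtain
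$$
P_0(\tau_i>k)\le e^{h_i-C_ik},\qquad P_0(\eta>k)\le Ke^{-C_*k}.
\tag{10}
$$

Set $d=\lceil3\log\ell/C_*\rceil$, so that $mP_0(\eta>d)\to0$. Call a binary string *regular* if it has no zero $d$ or more places after its first one. The all-zero string is regular. We have
$$
\mathbf 1\{t\ge\tau_i+\eta\}\le U_t^i\le\mathbf 1\{t\ge\tau_i\}.
$$
The same inequalities hold for $V_t$, with the $\tau_i$ sorted increasingly within cells. Hence on $\{\eta\le d\}$ all strings $U^i_{1:t}$ and $V^i_{1:t}$ are regular. Summing the inequalities over time gives, with $\tau=(\tau_1,\dots,\tau_N)$,
$$
F(t+1-\eta;\tau)\le\Lambda_t\le F(t+1;\tau),\qquad0\le t\le m .
\tag{11}
$$

Every rule has $\mathrm{EDD}(\rho)\ge E_0\rho$. Equality holds for $\rho^*$ and the rules of Section II-C. Indeed, the votes after $\nu$ dominate those of CUSUM statistics restarted at $\nu$, and extra votes can only make these rules stop earlier.

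**The function $\Psi=\Psi_{\mathcal P}$.** It is nondecreasing and satisfies $\Psi(x+u\mathbf 1)=\Psi(x)+u$, so it is 1-Lipschitz in the maximum norm. If $F(t;x)>0$, each sum in the definition of $F$ has a positive term. Hence
$$
F(t;x)>0\ \Longrightarrow\ F(t+u;x)\ge F(t;x)+C_*u\quad\text{for }u\ge0 .
\tag{12}
$$
Together with (11), this gives
$$
\Psi(\tau)\le t+1+(\ell-\Lambda_t)^+/C_*\qquad\text{whenever }t\le m\text{ and }\Lambda_t>0 .
\tag{13}
$$

### A. Proof of Theorem 1

The proof rests on four lemmas, proved in Appendices B–E.

**Lemma 6.** Let $\mathbf h\in\mathcal H_\gamma$, and let $r_t^i$ be the number of votes of sensor $i$ in $(t-m,t]$. For all $t$ and $r\ge0$,
$$
P_\infty(r_t^i=r)\le Km^2e^{-\varphi_i(r)} .
$$

**Lemma 7.** For any $\mathbf h$ and any $\mathcal P$-rule $\rho$ with $\mathrm{ARL}(\rho)\ge\gamma$, there is a $\mathcal P$-rule $T\ge1$ with $\mathrm{EDD}(T)\le\mathrm{EDD}(\rho)$ and $P_\infty(T\le2m)\le2m/(q\gamma)$.

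**Lemma 8.** For every $\mathbf h\in[0,\infty)^N$,
$$
D_{\rm na}(\mathbf h,\gamma)\ge E_0\min\{m,\Psi_{\rm na}(\tau)\}-K\log\ell .
$$

**Lemma 9.** Assume the density condition in (A), and let $\mathbf h\in\mathcal H_\gamma$. Let $u$ be a regular string of length $t\le m$ with $r$ ones, and let $0^mu$ be $u$ preceded by $m$ zeros. For every sensor $i$,
$$
P_\infty(U^i_{1:m+t}=0^mu)\ge\ell^{-K}e^{-\varphi_i(r)} .
$$

*False alarms.* Fix a cell. If it casts $v_s$ votes at time $s$, any $k$ of its sensors cast at most $\min(k,v_s)$ of them. The sum of $\min(k,v_s)$ over the window equals the sum of the $k$ largest $R_t^i$ in the cell. The totals over the whole cell agree. So within each cell, $(r_t^i)$ is majorized by $(R_t^i)$.

A vector majorized by another is a convex combination of its permutations [15, Ch. 2]. Thus $(r_t^i)_i$ is a convex combination of the vectors $(R_t^{\pi(i)})_i$, $\pi\in\Pi$. Each $\varphi_i$ is concave on $[0,\infty)$, and therefore
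$$
\Lambda_t\le\sum_i\varphi_i(r_t^i).
$$
The vector $(r_t^i)$ takes at most $(m+1)^N$ values. Independence and Lemma 6 give
$$
P_\infty(\Lambda_t\ge b)\le(m+1)^N(Km^2)^Ne^{-b}\le\frac{1}{2\gamma}.
$$
By (6), $\mathrm{ARL}(\rho^*)\ge\gamma$.

*Upper bound on the delay.* Put $\bar T=\max_i\tau_i+\eta+\lceil b/C_*\rceil$. Since $\lceil b/C_*\rceil\le m$, both $\rho^*$ and $\Psi(\tau)$ are at most $\bar T$. By (10) and $h_i\le\ell^{3/2}$,
$$
E_0[\bar T;\ \bar T>m]\to0\quad\text{uniformly on }\mathcal H_\gamma .
\tag{14}
$$
On $\{\bar T\le m\}$, (11) gives $F(\rho^*-\eta;\tau)\le\Lambda_{\rho^*-1}<b$. By (12), $F(t;\tau)\ge b$ for all $t>\Psi(\tau)+(b-\ell)/C_*$. Hence $\rho^*\le\Psi(\tau)+\eta+(b-\ell)/C_*$ on this event. It follows that
$$
\mathrm{EDD}(\rho^*)=E_0\rho^*\le E_0\Psi(\tau)+K\log\ell .
$$

*Lower bound on the delay.* By (14), it suffices to show
$$
D_{\mathcal P}(\mathbf h,\gamma)\ge E_0\min\{m,\Psi(\tau)\}-K\log\ell .
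\tag{15}
$$
For singleton cells this is Lemma 8. Otherwise the density condition holds. Take a $\mathcal P$-rule $\rho$ with $\mathrm{ARL}(\rho)\ge\gamma$, and let $T$ be given by Lemma 7.

By (5), there is no vote up to time $m$ with $P_\infty$-probability at least $1-Nm\ell^{-5}$. This exceeds $2m/(q\gamma)$, so $T$ does not stop during $m$ initial silent rounds. Let $T'$ be the $\mathcal P$-rule obtained by feeding $m$ silent rounds to $T$ and counting time from then on.

Consider the event that there is no vote up to time $m$ and all $W_m^i\le0$. It lies in $\mathcal F_m$ and has probability at least $q-Nm\ell^{-5}>0$. On it, under $P_m$, the subsequent votes have the law of a new vote process under $P_0$. Thus $E_0T'\le\mathrm{EDD}(T)\le\mathrm{EDD}(\rho)$.

Fix a realization with $\eta\le d$ and $T'=t\le m$, and let $\pi$ attain the minimum in $\Lambda_t$. Suppose that, in a run without change, each sensor $i$ sends $m$ zeros followed by the regular string $V^{\pi(i)}_{1:t}$ of this realization. After the silent rounds the fusion center sees the same counts as in the realization, so $T=m+t$. By independence and Lemma 9,
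$$
\frac{2m}{q\gamma}\ge P_\infty(T\le2m)\ge\ell^{-K}e^{-\Lambda_t}.
$$
Hence $\Lambda_t\ge\ell-K\log\ell>0$, and (13) gives $\Psi(\tau)\le T'+K\log\ell$. Consequently $\min\{m,\Psi(\tau)\}\le T'+K\log\ell$ on all of $\{\eta\le d\}$. Since $mP_0(\eta>d)\to0$, (15) follows.

This proves (1). Equation (2) follows from (1), (8) and the Lipschitz property of $\Psi$. ∎

### B. Proof of Lemma 6

The case $r=0$ is trivial. For $s\le s'$, Markov's inequality and (5) give
$$
\begin{aligned}
P_\infty(W_s>h_i,\ W_s+S_{s'}-S_s>h_i)
&\le E_\infty[e^{\theta_i(W_s-h_i)};W_s>h_i]\,e^{-C_i(s'-s)}\\
&\le\frac{e^{-h_i-C_i(s'-s)}}{1-\theta_i}.
\end{aligned}
\tag{16}
$$

Call a time with $W\le0$ a reset. Split the votes in the window into bursts, two votes being in the same burst when no reset separates them. Suppose there are $k$ bursts, the $j$-th having first vote $s_j$ and last vote $s_j'$. Then the event in (16) holds for each pair $(s_j,s'_j)$, and $\sum_j(s_j'-s_j)\ge r-k$.

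The statistic starts afresh at the first reset after $s'_{j-1}$, and this reset precedes $s_j$. The bound (16) depends only on $s'-s$. So by the strong Markov property, the probability of given endpoints is at most the product of the $k$ bounds. There are at most $m^{2k}$ choices of endpoints, whence
$$
P_\infty(r_t^i=r)\le e^{-C_ir}\sum_{k\ge1}\Big(\frac{m^2e^{C_i-h_i}}{1-\theta_i}\Big)^k .
$$
The ratio of the series is $O(1/\ell)$ because $h_i\ge5\log\ell$. The sum is therefore at most twice its first term. ∎

### C. Proof of Lemma 7

We combine Lai's window argument [16] with regeneration. Under $P_\infty$, the times at which all $W^i\le0$, including time $0$, form a renewal process. By (5) and the elementary renewal theorem, its mean cycle length is at most $1/q$.

The time $\rho$ is at most the total length of the cycles that start strictly before $\rho$. Whether a cycle does so is known at its start. Hence
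$$
\sum_{\nu\ge0}P_\infty(A_\nu)\ge q\gamma,\qquad A_\nu=\{\rho>\nu,\ W_\nu^i\le0\ \forall i\}.
$$
On the other hand,
$$
\sum_{\nu\ge0}P_\infty(A_\nu,\ \rho\le\nu+2m)\le2m .
$$
Split each $A_\nu$ according to the finitely many histories of counts up to time $\nu$. Some piece $A\subseteq A_\nu$ of positive probability must satisfy $P_\infty(\rho\le\nu+2m\mid A)\le2m/(q\gamma)$.

On $A$, the time $\rho-\nu$ is a fixed $\mathcal P$-rule $T$ applied to CUSUM statistics restarted at $\nu$. The later observations are independent of $A$, which gives the probability bound for $T$. Each conditional delay of $T$ at a change point $\nu'$ equals a conditional delay of $\rho$ at $\nu+\nu'$ on $A$. Hence $\mathrm{EDD}(T)\le\mathrm{EDD}(\rho)$. ∎

### D. Proof of Lemma 8

Let $O_i=\max_{0\le j\le d}(S^i_{\tau_i+j}-h_i)^+$. By (8),
$$
E_0O_i\le K+d\,E_0|Z_1^i|\le K\log\ell .
$$
We claim that every regular string $u$ of length $t\le m$ with $r$ ones satisfies
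$$
E_0\big[e^{-O_i\mathbf 1\{r>0\}};\,U^i_{1:t}=u\big]\le Km^{3/2}e^{\varphi_i(r)}P_\infty(U^i_{1:t}=u).
\tag{17}
$$

Suppose $r=0$. Then $S_t\le W_t\le h_i$ on the event in question, so its $P_0$-probability is at most $e^{h_i}$ times its $P_\infty$-probability. This suffices if $e^{h_i}\le2m$. If $e^{h_i}>2m$, its $P_\infty$-probability is at least $1/2$ by (5), which also suffices.

Suppose $r\ge1$. Let $s$ be the position of the first one, and put $s'=\min(t,s+d)$. The left side of (17) is at most
$$
E_0[e^{h_i-S_{s'}};U_{1:s'}=u_{1:s'}]=e^{h_i}P_\infty(U_{1:s'}=u_{1:s'}).
$$
If $s'=t$, we are done. Otherwise $u_{s'}=\dots=u_t=1$ and $t-s'\le r$. The sensor keeps voting after $s'$ as long as its subsequent partial sums are nonnegative. So (7) gives
$$
P_\infty(U_{1:t}=u)\ge K^{-1}m^{-3/2}e^{-C_ir}P_\infty(U_{1:s'}=u_{1:s'}),
$$
which proves (17).

Now take a rule $\rho$ with $\mathrm{ARL}(\rho)\ge\gamma$, let $T$ be as in Lemma 7, and put $O=\sum_iO_i\mathbf 1\{\tau_i\le T\}$. Multiply (17) over the sensors, and sum over all arrays of regular strings of length $t\le m$ on which $T=t$. This yields, for a constant $K_1$,
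$$
E_0[e^{-\Lambda_T-O};\ T\le m,\ \eta\le d]\le(Km^{3/2})^NP_\infty(T\le m)\le\ell^{K_1}e^{-\ell}.
$$
By Markov's inequality and (10), outside an event of $P_0$-probability $O(\ell^{-3})$, either $T>m$ or
$$
\Lambda_T+O\ge\ell-(K_1+3)\log\ell>0 .
$$
If $T\le m$ and this inequality holds, some sensor has voted by time $T$. Then $\Lambda_T>0$ and (13) applies. In either case,
$$
\min\{m,\Psi_{\rm na}(\tau)\}\le T+K\log\ell+\sum_iO_i/C_* .
$$
The exceptional event contributes $O(m\ell^{-3})=o(1)$ to the mean of the left side. Taking expectations and using $E_0T\le\mathrm{EDD}(\rho)$ completes the proof. ∎

### E. Proof of Lemma 9

If $r=0$, the probability is at least $1-2m\ell^{-5}\ge1/2$. Let $r\ge1$, and let $s>m$ be the position of the first one in $0^mu$.

Put $p=P_0(S_j>0\ \forall j\ge1)>0$. By the overshoot bound, we can fix an integer $k_0$ such that, with $B=k_0\delta/2$, the overshoot of $S$ over any nonnegative level exceeds $B$ with $P_0$-probability at most $p/4$. For large $\gamma$ we have $h_i>B$. Also $P_0(\tau'(h_i-B)>m/2)\le p/4$, because the mean of this passage time is $O(\ell^{3/2})$.

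So with $P_0$-probability at least $p/2$, the walk stays positive and first exceeds $h_i-B$ by time $m/2$, at a point of $(h_i-B,h_i]$. Changing measure at that time, we find some $k\le m/2$ with
$$
P_\infty(0<S_j\le h_i\text{ for }1\le j\le k,\ S_k>h_i-B)\ge p\,e^{-h_i}/m .
\tag{18}
$$

Divide $(h_i-B,\ h_i+\delta/2]$ into consecutive intervals of length $\delta/2$, open on the left. The top two are $L_0=(h_i-\delta/2,h_i]$ and $L_1=(h_i,h_i+\delta/2]$. From any point of one interval, $W$ moves in one step into the same interval, or into a prescribed adjacent one, with probability at least $\beta\delta/2$.

The following successive events produce the string $0^mu$. Each bound is conditional on the earlier events.

1. There is no vote up to time $s_0=s-1-k_0-k\ge0$, and $W_{s_0}\le0$. By (5), this has probability at least $q-2m\ell^{-5}\ge q/2$.
2. The next $k$ increments behave as in (18). This has probability at least $pe^{-h_i}/m$.
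3. In the next $k_0$ steps, $W$ moves into $L_0$ without exceeding $h_i$. This has probability at least $(\beta\delta/2)^{k_0}$.
4. At each time from $s$ to $\min(s+d,m+t)$, $W$ lies in $L_0$ or $L_1$ according to the required bit. This has probability at least $(\beta\delta/2)^{d+1}\ge\ell^{-K}$.
5. If $s+d<m+t$, all required bits from $s+d$ on are ones, and we ask that the remaining partial sums be nonnegative. At most $r$ steps remain, so by (7) this has probability at least $K^{-1}m^{-3/2}e^{-C_ir}$.

The product of these bounds is at least $\ell^{-K}e^{-h_i-C_ir}$. ∎

### F. Proof of Theorem 2

For a syndrome-based rule and any $\mathbf h$, let $H=\min_{\omega\in\Omega}\sum_{i\in\omega}h_i$. We first show that
$$
H-K\le\log\mathrm{ARL}(\rho_\Omega)\le H+K\log(2+H).
\tag{19}
$$
By (5), $P_\infty(\rho_\Omega=t)\le2^Ne^{-H}$, so (6) gives the lower bound.

For the upper bound, let $\omega$ attain $H$ and let $i\in\omega$. By the overshoot bound and Markov's inequality, with $P_0$-probability at least $1/2$ we have $\tau'(h_i)\le K(1+H)$ and an overshoot of at most $K$. A change of measure then gives some $k_i\le K(1+H)$ with
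$$
P_\infty(S^i_{k_i}>h_i)\ge\frac{e^{-h_i}}{K(1+H)} .
$$
Cut time into blocks of length $\max_{i\in\omega}k_i$. The rule has stopped by the end of any block in which the last $k_i$ increments of each $i\in\omega$ sum to more than $h_i$. These events are independent across blocks, and each has probability at least $e^{-H}(K(1+H))^{-N}$. This proves (19).

For $\rho_M$, we have $H=z\sum_{j\le M}c_{(j)}$. The $M$-th alarm is at least the first alarm among the $N-M+1$ sensors with the largest thresholds. It is at most the sum of the $\tau_i$ over the $M$ sensors with the smallest thresholds. That first alarm and each $\tau_i$ are syndrome-based rules. Hence (19) also holds for $\rho^{(M)}$, with $H$ the $M$-th smallest threshold, which here is $c_{(M)}z$.

Finally, $\rho^{(M)}\le\rho_M\le\rho^{(M)}+\eta$, and order statistics are 1-Lipschitz. By (8) and (10), both delays equal $w_{(M)}z+O(\sqrt z)$. Eliminating $z$ by (19) gives the theorem. ∎

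### G. Proof of Theorem 4

*Step 1: the minima exist.* Using the identity permutation in (3) and Jensen's inequality,
$$
J_{\mathcal P}(a)\ge\max\Big\{\max_ia_i,\ -\frac1C\sum_i(I_i-C_i)a_i\Big\}.
\tag{20}
$$
The right side is continuous and positively homogeneous. It is positive for $a\ne0$ because $C_i<I_i$. So the continuous function $J_{\mathcal P}$ tends to infinity with $\|a\|$. If $\sum_iI_ia_i\ge0$, then $J_{\mathcal P}(a)=E\max_iY_i$. Both minima are therefore attained.

*Step 2: first order optimality forces $\mu_i\sim n$.* Suppose that $D_{\rm na}(\mathbf h,\gamma)\le n(1+o(1))$ along a sequence $\gamma\to\infty$, with $\mathbf h=\mathbf h(\gamma)\in[0,\infty)^N$. Pass to any subsequence on which $\mu_i/n\to x_i\in[0,\infty]$ for all $i$. By (8), $\tau_i/n\to x_i$ in $P_0$-probability. For singleton cells and $y>0$ different from all $x_i$,
$$
\frac{F(yn;\tau)}n\to\sum_{i:\,x_i<y}\big(I_ix_i+C_i(y-x_i)\big)\quad\text{in probability.}
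$$
As $y\downarrow1$, the right side tends to $\sum_{i:x_i\le1}(I_ix_i+C_i(1-x_i))$. This is less than $I=\ell/n$ unless all $x_i=1$.

So if some $x_i\neq1$, there is $y>1$ with $P_0(\Psi_{\rm na}(\tau)\ge yn)\to1$. Lemma 8 then gives $D_{\rm na}(\mathbf h,\gamma)\ge yn(1-o(1))$, a contradiction. Hence $\mu_i/n\to1$ for every $i$.

*Step 3: the expansion when $\mu_i\sim n$.* In this case $\mathbf h\in\mathcal H_\gamma$ eventually. Put $a_i=(\mu_i-n)/\sqrt n$, which need not be bounded, and define
$$
\Phi(x)=\max\Big\{\max_ix_i,\ \frac1C\Big(\ell-\sum_ih_i+\max_{\pi\in\Pi}\sum_iC_ix_{\pi(i)}\Big)\Big\}.
$$
Fix $\varepsilon>0$ with $3C\varepsilon<\min_iI_i$, and let $\|x-\mu\|_\infty\le\varepsilon n$. For $t\le\max_ix_i$, at least one term of each sum defining $F$ vanishes. Thus, for large $\gamma$,
$$
F(t;x)\le\sum_ih_i-\min_ih_i+3C\varepsilon n<\ell .
$$
For $t>\max_ix_i$,
$$
F(t;x)=\sum_ih_i+Ct-\max_{\pi\in\Pi}\sum_iC_ix_{\pi(i)} .
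$$
Hence $\Psi(x)=\Phi(x)$ for these $x$. Both functions are 1-Lipschitz and they agree at $\mu$. By (9),
$$
E_0|\Psi(\tau)-\Phi(\tau)|\le2E_0\big[\|\tau-\mu\|_\infty;\ \|\tau-\mu\|_\infty>\varepsilon n\big]=o(\sqrt n).
$$

We now use a Gaussian approximation of the local alarm times, as in [5], [10]. By (9) and independence, $(\tau-\mu)/\sqrt n$ can be coupled with $G$ so that their difference tends to zero in $L^1$. The Lipschitz property gives
$$
E_0\Phi(\tau)=E\,\Phi(\mu+\sqrt nG)+o(\sqrt n)=n+\sqrt n\,J_{\mathcal P}(a)+o(\sqrt n),
$$
and likewise
$$
E_0\max_i\tau_i=n+\sqrt n\,E\max_i(G_i+a_i)+o(\sqrt n).
\tag{21}
$$
By Theorem 1, both $D_{\mathcal P}(\mathbf h,\gamma)$ and $\mathrm{EDD}(\rho^*)$ equal $n+\sqrt nJ_{\mathcal P}(a)+o(\sqrt n)$.

*Step 4: optimizing the thresholds.* Taking $a$ to be a minimizer in Step 3 proves achievability. Conversely, choose $\mathbf h(\gamma)$ with $D_{\mathcal P}(\mathbf h,\gamma)\le D_{\mathcal P}(\gamma)+1$. Since $D_{\rm na}(\mathbf h,\gamma)\le D_{\mathcal P}(\mathbf h,\gamma)\le n(1+o(1))$, Step 2 applies. Step 3 and $J_{\mathcal P}\ge\kappa_{\mathcal P}$ then give the lower bound.

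*Step 5: the existing rules.* Let $a$ attain $\kappa_{\rm syn}$, and take $h_i=I_i(n+a_i\sqrt n)+K$. By (19), the consensus rule has ARL at least $\gamma$. It stops between $\max_i\tau_i$ and $\max_i\tau_i+\eta$. By (21), its delay is $n+\kappa_{\rm syn}\sqrt n+o(\sqrt n)$.

Conversely, consider syndrome-based or $M$-th alarm rules with ARL at least $\gamma$ and delay at most $n(1+o(1))$. Step 2 gives $h_i\sim I_in$. By (19), the logarithm of the ARL is then at most $(I-\min_iI_i+o(1))n<\ell$ for every $M$-th alarm rule, and for every $\Omega$ containing a proper subset of the sensors. Only the consensus rule remains.

For that rule, (19) requires $\sum_ih_i\ge\ell-K\log\ell$, that is, $\sum_iI_ia_i\ge-o(1)$. Shifting all $a_i$ equally onto the hyperplane $\sum_iI_ia_i=0$ shows that $E\max_i(G_i+a_i)\ge\kappa_{\rm syn}-o(1)$. Now (21) gives the lower bound. ∎

### H. Proof of Corollary 5

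By (20), $J_{\rm na}(a)>0$ for $a\ne0$. Also $J_{\rm na}(0)=\xi_N>0$ because $N\ge2$. The minimum is attained, so $\kappa_{\rm na}>0$. Enlarging $\Pi$ can only increase (3), so $\kappa_{\rm na}\le\kappa_{\mathcal P}\le\kappa_{\rm an}$. Taking $a=0$ gives $\kappa_{\rm syn}\le\xi_N$.

Let $a$ attain $\kappa_{\rm syn}$, and put
$$
\Delta=\max_iY_i-\frac1C\max_{\pi}\sum_iC_iY_{\pi(i)},
$$
where the maximum is over all permutations. The $Y_i$ are almost surely distinct and all $C_i>0$, so $\Delta>0$ almost surely. As $\varepsilon\downarrow0$,
$$
J_{\rm an}(a-\varepsilon\mathbf 1)=\kappa_{\rm syn}-\varepsilon+E(\varepsilon I/C-\Delta)^+=\kappa_{\rm syn}-\varepsilon+o(\varepsilon).
$$
Hence $\kappa_{\rm an}<\kappa_{\rm syn}$.

If $C_i$ is constant on each cell, then $J_{\mathcal P}=J_{\rm na}$. Otherwise some cell contains sensors $i,j$ with $C_i<C_j$. Let $a$ minimize $J_{\mathcal P}$, and put $\alpha=-\sum_kI_ka_k$. Then $\alpha>0$, since $\alpha\le0$ would give $\kappa_{\mathcal P}=E\max_kY_k\ge\kappa_{\rm syn}$.

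The event
$$
\Big\{Y_i>Y_j,\ \ \max_kY_k-\min_kY_k<\alpha/C\Big\}
$$
has positive probability. On it, the last entry attains the maximum in (3) for both partitions. Exchanging $i$ and $j$ increases $\sum_kC_kY_k$ by $(C_j-C_i)(Y_i-Y_j)>0$. So the integrand of $J_{\mathcal P}(a)$ strictly exceeds that of $J_{\rm na}(a)$ on this event, and it is never smaller. Thus
$$
\kappa_{\rm na}\le J_{\rm na}(a)<J_{\mathcal P}(a)=\kappa_{\mathcal P}.\qquad∎
$$
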